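# Infinite-Dimensional Quadratic Optimization: An Elementary Proof of the Path-Following Complexity Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a convex quadratic function on a closed affine subspace of a Hilbert space, under finitely many convex quadratic constraints, is considered. The barrier function is assumed to have a coercive Hessian at each strictly feasible point, and an approximately centered starting point is given. We prove the Faybusovich–Moore bound on the number of Newton steps of the long-step path-following algorithm, with smaller constants, by factoring the constraints along a line. The proof needs no central trajectory, no dual problem, and no theory of self-concordant functions. The short-step estimate is also proved directly.

**Key Words.** Quadratic constraints, Logarithmic barrier, Path-following algorithms.

**AMS Classification.** 90C20, 90C51, 49N10.

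## 1. Introduction

In [5], Faybusovich and Moore carried the interior-point theory of Nesterov and Nemirovsky [10], in the form given to it by den Hertog [3], over to convex quadratic problems with $m$ quadratic constraints in a Hilbert space. Their main result (Theorems 3.1–3.3 of [5]) concerns an algorithm which repeatedly multiplies a parameter, initially $\beta_0$, by $1+\theta$. It states that accuracy $\varepsilon$ is reached after at most

$$
\left\lceil\frac{\ln(4m/\varepsilon\beta_0)}{\ln(1+\theta)}\right\rceil\left(\frac{22}{3}+22\theta\left(\frac{5\sqrt m}{2}+\frac{\theta m}{1+\theta}\right)\right) \tag{1}
$$

Newton steps. Throughout, $\lceil s\rceil$ is the least nonnegative integer not smaller than $s$.

The proofs of such estimates known to us [3], [5], [9]–[11] pass through the central trajectory, that is, the curve of minimizers of the barrier functions. One develops the properties of self-concordant functions and shows that the minimizers exist. One then compares an iterate with the nearby minimizer, and that minimizer with the next one. Boyd and Vandenberghe [1, Section 11.5] make the last comparison in a few lines, but they assume exact centering, which the algorithm does not provide. For a recent account of the short-step method, also based on self-concordance, see [2].

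In this paper we compare the iterate directly with an arbitrary feasible point. On the line through the two points, each constraint is a product of two real linear factors, and the stopping test becomes a single inequality for their coefficients. This inequality gives both the accuracy of the iterate and the decrease available to the next barrier function. The proof of (1) consists of two short lemmas and Propositions 3.1 and 3.2. Once the Newton direction is defined, it uses only the Cauchy–Schwarz inequality and elementary properties of the logarithm. It does not need the local convergence of Newton's method.

Several ingredients are borrowed. The factorization appears in [5], where it serves to verify self-concordance and to estimate a damped Newton step; our Proposition 3.1 repeats the latter argument. Güler [7] uses real roots along lines systematically for hyperbolic barriers. The way in which we apply $\ln s\le s-1$ comes from [1]. For linear constraints, it is classical that the Newton step supplies dual multipliers [12], and a direct treatment in a Hilbert space is given in [4]. The step which we have not seen elsewhere is in Proposition 3.2. There the multipliers are attached to the linear factors and are chosen separately for each line, which makes their existence obvious.

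## 2. Barrier Functions, Newton Directions, and Restrictions to Lines

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, $X$ a closed subspace, $\bar x\in H$, and $m\ge1$. For $i=0,\dots,m$ let
$$q_i(x)=\tfrac12\langle x,Q_ix\rangle+\langle a_i,x\rangle+b_i,$$
where $Q_i$ is bounded, self-adjoint, and nonnegative definite. The problem is

$$
q_0(x)\to\min,\qquad x\in P=\{x\in\bar x+X:\ q_i(x)\le0,\ i=1,\dots,m\}. \tag{2}
$$

Set $q^*=\inf_Pq_0$, and let $\operatorname{int}(P)$ be the subset of $P$ on which all $m$ inequalities are strict. For $\beta>0$, $x\in\operatorname{int}(P)$, and $h\in X$, put

$$
f_\beta(x)=\beta q_0(x)-\sum_{i=1}^m\ln(-q_i(x)), \tag{3}
$$

$$
\|h\|_{x,\beta}^2=D^2f_\beta(x)(h,h)=\beta\langle h,Q_0h\rangle+\sum_{i=1}^m\left[\left(\frac{Dq_i(x)\cdot h}{q_i(x)}\right)^2+\frac{\langle h,Q_ih\rangle}{|q_i(x)|}\right]. \tag{4}
$$

As in [5], we assume that $\operatorname{int}(P)\neq\emptyset$ and that for each such $x$ and $\beta$ there is $\alpha=\alpha(x,\beta)>0$ with

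$$
\|h\|_{x,\beta}^2\ge\alpha\langle h,h\rangle,\qquad h\in X. \tag{5}
$$

Then (4) defines an equivalent Hilbert norm on $X$. By the Riesz representation theorem there is a unique *Newton direction* $p_\beta(x)\in X$ such that

$$
Df_\beta(x)\cdot h+D^2f_\beta(x)(p_\beta(x),h)=0,\qquad h\in X. \tag{6}
$$

The number $\delta_\beta(x)=\|p_\beta(x)\|_{x,\beta}$ is the norm of the functional $Df_\beta(x)$ on $(X,\|\cdot\|_{x,\beta})$. We have

$$
|Df_\beta(x)\cdot h|\le\delta_\beta(x)\|h\|_{x,\beta},\qquad Df_\beta(x)\cdot p_\beta(x)=-\delta_\beta(x)^2. \tag{7}
$$

Below, $|z|$ denotes the Euclidean norm of a vector $z=(z_0,z_1,\dots,z_{2m})$.

**Lemma 2.1.** *Given $\beta>0$, $x\in\operatorname{int}(P)$, and $h\in X$, there is $z\in\mathbb R^{2m+1}$ such that*

$$
q_i(x+h)=q_i(x)(1-z_i)(1-z_{m+i}),\qquad z_{m+i}\le0,\qquad i=1,\dots,m, \tag{8}
$$

$$
\beta\,[q_0(x+h)-q_0(x)]=Df_\beta(x)\cdot h+\frac{z_0^2}{2}-\sum_{k=1}^{2m}z_k, \tag{9}
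$$

$$
\|h\|_{x,\beta}=|z|. \tag{10}
$$

*In particular, $x+h\in P$ if and only if $z_1,\dots,z_m\le1$, and $x+h\in\operatorname{int}(P)$ if and only if $z_1,\dots,z_m<1$.*

**Proof.** We have $q_i(x+th)/q_i(x)=1-A_it-C_it^2$ with $C_i\ge0$. The polynomial $s^2-A_is-C_i$ therefore has real roots $z_i\ge0\ge z_{m+i}$, and
$$q_i(x+th)=q_i(x)(1-tz_i)(1-tz_{m+i}).$$
This gives (8), and hence the last assertion. Put $z_0=(\beta\langle h,Q_0h\rangle)^{1/2}$. For small $t$,
$$
f_\beta(x+th)-f_\beta(x)=t\beta\,Dq_0(x)\cdot h+\frac{t^2z_0^2}{2}-\sum_{k=1}^{2m}\ln(1-tz_k).
$$
The first derivative at $t=0$ is $Df_\beta(x)\cdot h=\beta Dq_0(x)\cdot h+\sum_{k=1}^{2m}z_k$, which gives (9). The second derivative gives (10). $\square$

For $s<1$ let $\omega(s)=-s-\ln(1-s)$. The function $s\mapsto\omega(-s)=s-\ln(1+s)$ is positive and increasing for $s>0$.

**Lemma 2.2.** *If $z\in\mathbb R^{2m+1}$ and $|z|\le r<1$, then*

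$$
\frac{z_0^2}{2}+\sum_{k=1}^{2m}\omega(z_k)\le\omega(r). \tag{11}
$$

**Proof.** Expand $\omega(s)=\sum_{j\ge2}s^j/j$ and compare terms of equal degree, using $\sum_{k=0}^{2m}|z_k|^j\le r^{j-2}|z|^2\le r^j$. $\square$

## 3. Complexity Estimates for the Long-Step and Short-Step Algorithms

We first recall how much a damped Newton step gains. We then bound the total gain which is possible after an increase of $\beta$.

**Proposition 3.1.** *Let $\beta>0$, $x\in\operatorname{int}(P)$, $\delta=\delta_\beta(x)$, and $h=p_\beta(x)/(1+\delta)$. Then $x+h\in\operatorname{int}(P)$ and*

$$
f_\beta(x)-f_\beta(x+h)\ge\omega(-\delta). \tag{12}
$$

**Proof.** Take $z$ from Lemma 2.1. Since $|z|=\delta/(1+\delta)<1$, we have $x+h\in\operatorname{int}(P)$. By (7)–(9) and (11),
$$
\begin{aligned}
f_\beta(x+h)-f_\beta(x)&=Df_\beta(x)\cdot h+\frac{z_0^2}{2}+\sum_{k=1}^{2m}\omega(z_k)\\
&\le-\frac{\delta^2}{1+\delta}+\omega\!\left(\frac{\delta}{1+\delta}\right)=-\delta+\ln(1+\delta).\qquad\square
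\end{aligned}
$$

**Proposition 3.2.** *Let $\beta>0$, $x\in\operatorname{int}(P)$, and $\delta_\beta(x)\le\tau<1$. Then*

$$
\beta\,[q_0(x)-q_0(y)]\le m+\tau\sqrt m,\qquad y\in P. \tag{13}
$$

*If $\beta^+=(1+\theta)\beta$ with $\theta\ge0$, then also*

$$
f_{\beta^+}(x)-f_{\beta^+}(y)\le\omega(\tau)+\theta\tau\sqrt m+m\,\omega(-\theta),\qquad y\in\operatorname{int}(P). \tag{14}
$$

**Proof.** Let $y\in P$ and $\Delta=\beta[q_0(x)-q_0(y)]$. Take $z$ from Lemma 2.1 with $h=y-x$. By (7) and (10), $|Df_\beta(x)\cdot h|\le\tau|z|$. Hence a suitable scalar multiple $e$ of $z$ satisfies
$$-Df_\beta(x)\cdot h=\sum_{k=0}^{2m}e_kz_k,\qquad |e|\le\tau.$$
Substituting this in (9) and using $e_0z_0-z_0^2/2\le e_0^2/2$, we obtain

$$
\Delta\le\frac{e_0^2}{2}+\sum_{k=1}^{2m}(1+e_k)z_k. \tag{15}
$$

For $k\ge1$ put $s_k=(1+e_k)(1-z_k)\ge0$, so that the $k$th term of the sum equals $1+e_k-s_k$. The terms with $k>m$ are nonpositive by (8). Moreover, with $\sigma=(e_1^2+\dots+e_m^2)^{1/2}\le\tau$,
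$$
\frac{e_0^2}{2}+\sum_{k=1}^me_k\le\frac{\tau^2-\sigma^2}{2}+\sigma\sqrt m\le(\tau-\sigma)+\sigma\sqrt m\le\tau\sqrt m.
$$
Thus (15) yields

$$
\Delta\le m+\tau\sqrt m-\sum_{k=1}^ms_k, \tag{16}
$$

which proves (13).

Now let $y\in\operatorname{int}(P)$. Then $s_k>0$ and $\ln(1-z_k)=\ln s_k-\ln(1+e_k)$. By (8) and (15),

$$
\begin{aligned}
f_\beta(x)-f_\beta(y)&=\Delta+\sum_{k=1}^{2m}\ln(1-z_k)\\
&\le\frac{e_0^2}{2}+\sum_{k=1}^{2m}\omega(-e_k)+\sum_{k=1}^{2m}(1-s_k+\ln s_k)\\
&\le\omega(\tau)+\sum_{k=1}^{m}(1-s_k+\ln s_k).
\end{aligned} \tag{17}
$$

The last step uses Lemma 2.2 for $-e$, and $\ln s_k\le s_k-1$ for $k>m$. Adding $\theta$ times (16) to (17) gives
$$
f_{\beta^+}(x)-f_{\beta^+}(y)\le\omega(\tau)+\theta(m+\tau\sqrt m)+\sum_{k=1}^m\big[1-(1+\theta)s_k+\ln s_k\big].
$$
Each bracket is at most $-\ln(1+\theta)$, by $\ln s\le s-1$ with $s=(1+\theta)s_k$. This proves (14). $\square$

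**Remark.** Take $H=X=\mathbb R^m$, $q_0(x)=\sum_ix^{(i)}$, $q_i(x)=-x^{(i)}$, and the point with coordinates $x^{(i)}=(1+\tau/\sqrt m)/\beta$. Then $\delta_\beta(x)=\tau$, and (13) is an equality at $y=0$. The supremum of the left side of (14) is $m\,\omega(-\tau/\sqrt m)+\theta\tau\sqrt m+m\,\omega(-\theta)$, so the terms of (14) which depend on $\theta$ are exact in this example.

We now describe the long-step algorithm. Fix $\theta>0$ and $0<\tau<1$; the algorithm of [5] has $\tau=\frac13$. We are given $\beta_0>0$ and $x_0\in\operatorname{int}(P)$ with $\delta_{\beta_0}(x_0)\le\tau$. Put $\beta_i=(1+\theta)^i\beta_0$. An *outer iteration* starts from $x=x_i$ and repeats the *inner iteration*

$$
x\ \leftarrow\ x+\frac{p_{\beta_{i+1}}(x)}{1+\delta_{\beta_{i+1}}(x)} \tag{18}
$$

as long as $\delta_{\beta_{i+1}}(x)>\tau$. The point at which it stops is $x_{i+1}$.

**Theorem 3.1.** *If $\varepsilon>0$ and*
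$$i\ge\frac{\ln\big((m+\tau\sqrt m)/\varepsilon\beta_0\big)}{\ln(1+\theta)},$$
*then $q_0(x_i)-q^*\le\varepsilon$.*

**Proof.** By (13), $q_0(x_i)-q^*\le(m+\tau\sqrt m)/\beta_i\le\varepsilon$. $\square$

**Theorem 3.2.** *Every outer iteration terminates, and the number of its inner iterations does not exceed*

$$
\frac{\omega(\tau)+\theta\tau\sqrt m+m\,\omega(-\theta)}{\omega(-\tau)}. \tag{19}
$$

**Proof.** Suppose that $N$ inner iterations lead from $x_i$ to $y$. By Proposition 3.1, $y\in\operatorname{int}(P)$ and $N\omega(-\tau)\le f_{\beta_{i+1}}(x_i)-f_{\beta_{i+1}}(y)$. Now apply (14). $\square$

**Theorem 3.3.** *Assume (5). Let $\theta,\varepsilon,\beta_0>0$, and let $x_0\in\operatorname{int}(P)$ satisfy $\delta_{\beta_0}(x_0)\le\frac13$. The algorithm with $\tau=\frac13$ finds $x\in\operatorname{int}(P)$ with $q_0(x)-q^*\le\varepsilon$ in at most*

$$
\left\lceil\frac{\ln\big(4m/(3\varepsilon\beta_0)\big)}{\ln(1+\theta)}\right\rceil\left(2+22\theta\left(\frac{\sqrt m}{3}+\frac{\theta m}{1+\theta}\right)\right) \tag{20}
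$$

*Newton steps. In particular, the bound (1) holds.*

**Proof.** In Theorem 3.1 use $m+\frac13\sqrt m\le\frac43m$. In (19) use
$$
\omega(-\tfrac13)=\tfrac13-\ln\tfrac43=0.0456\ldots>\tfrac1{22},\qquad\omega(\tfrac13)=\ln\tfrac32-\tfrac13=0.0721\ldots<\tfrac1{11},
$$
together with $\omega(-\theta)\le\theta^2/(1+\theta)$, which follows from $\ln(1+\theta)\ge\theta/(1+\theta)$. Each factor of (20) is at most the corresponding factor of (1). $\square$

**Remark.** We have quoted (1) in the form which results from estimates (87)–(94) of [5], where the difference in (93) equals $m/\beta_i-m/\beta_{i+1}=\theta m/\beta_{i+1}$. The same form appears in [6, Theorem 2.9]. Both papers leave the rounding of the first factor implicit. The boundedness of $P$ and the uniform Hessian bounds (72) assumed in [5] have not been used here.

This completes the proof of the main result. We turn to the short-step algorithm, which takes one full Newton step for each value of $\beta$. The next estimate is known for linear programming [12] and semidefinite programming [8]. For quadratic constraints it can be checked by a direct computation.

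**Proposition 3.3.** *If $\beta>0$, $x\in\operatorname{int}(P)$, and $\delta_\beta(x)<1$, then $x^+=x+p_\beta(x)\in\operatorname{int}(P)$ and $\delta_\beta(x^+)\le\delta_\beta(x)^2$.*

**Proof.** Write $p=p_\beta(x)$. Lemma 2.1 shows that $x^+\in\operatorname{int}(P)$. Multiplying a constraint by a positive number changes $f_\beta$ by a constant, so we may assume $q_i(x)=-1$ for $i=1,\dots,m$. Put
$$u_i=Dq_i(x)\cdot p,\qquad c_i=\langle p,Q_ip\rangle,\qquad r_i=-q_i(x^+)=1-u_i-\tfrac12c_i>0.$$
By (4), $\sum_i(u_i^2+c_i)\le\delta_\beta(x)^2$. Since $Dq_i(x^+)\cdot h=Dq_i(x)\cdot h+\langle Q_ip,h\rangle$, equation (6) reads
$$
\beta Dq_0(x^+)\cdot h+\sum_{i=1}^m\big[(1+u_i)Dq_i(x^+)\cdot h-u_i\langle Q_ip,h\rangle\big]=0,\qquad h\in X.
$$
Consequently,
$$
Df_\beta(x^+)\cdot h=\sum_{i=1}^m\left[\big(1-(1+u_i)r_i\big)\frac{Dq_i(x^+)\cdot h}{r_i}+u_i\langle Q_ip,h\rangle\right].
$$
Here $|\langle Q_ip,h\rangle|\le(c_ir_i)^{1/2}(\langle h,Q_ih\rangle/r_i)^{1/2}$. The Cauchy–Schwarz inequality and (4) at $x^+$ now give
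$$
\begin{aligned}
\delta_\beta(x^+)^2&\le\sum_{i=1}^m\Big[\big(1-(1+u_i)r_i\big)^2+u_i^2c_ir_i\Big]\\
&=\sum_{i=1}^m\Big[u_i^4+2u_i^2c_i+\frac{2-(1-u_i)^2}{4}\,c_i^2\Big]\\
&\le\sum_{i=1}^m(u_i^2+c_i)^2\le\delta_\beta(x)^4.\qquad\square
\end{aligned}
$$

**Theorem 3.4.** *Let $0<\tau<1$, $\beta>0$, $x\in\operatorname{int}(P)$, and $\delta_\beta(x)\le\tau$. Let $\beta^+=(1+\theta)\beta$, where*
$$\theta=\frac{\nu}{\sqrt m},\qquad 0<\nu\le\frac{\sqrt\tau-\tau}{1+\tau}.$$
*Then $x^+=x+p_{\beta^+}(x)\in\operatorname{int}(P)$ and $\delta_{\beta^+}(x^+)\le\tau$.*

**Proof.** For $h\in X$,
$$
Df_{\beta^+}(x)\cdot h=(1+\theta)Df_\beta(x)\cdot h+\theta\sum_{i=1}^m\frac{Dq_i(x)\cdot h}{q_i(x)}.
$$
By (4), the sum has absolute value at most $\sqrt m\,\|h\|_{x,\beta}$, and $\|h\|_{x,\beta}\le\|h\|_{x,\beta^+}$. Hence
$$\delta_{\beta^+}(x)\le(1+\theta)\tau+\theta\sqrt m\le\tau+\nu(1+\tau)\le\sqrt\tau.$$
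Apply Proposition 3.3 with $\beta^+$ in place of $\beta$. $\square$

For instance, $\nu=\frac18$ is admissible for both $\tau=\frac13$ and $\tau=\frac12$. Theorem 3.1 uses only $\delta_{\beta_i}(x_i)\le\tau$, so it also counts the steps of the short-step algorithm.

## 4. Example

Consider the control problem of [5]. Let $H=L^2([0,T];\mathbb R^n)\times L^2([0,T];\mathbb R^l)$, and let $X$ consist of the pairs $(y,u)$ with $y$ absolutely continuous and
$$\dot y=A(t)y+B(t)u,\qquad y(0)=0.$$
The cost and the constraints are
$$
q_i(y,u)=\frac12\int_0^T\big[y^{\top}M_i(t)y+u^{\top}R_i(t)u\big]\,dt+b_i,\qquad i=0,\dots,m.
$$
All matrices are continuous in $t$, and $M_i(t)$, $R_i(t)$ are symmetric and positive definite. The subspace $X$ is closed, being the graph of a bounded operator $u\mapsto y$. The operator $Q_0$ is coercive, so (5) holds. Thus Section 3 applies whenever the problem is strictly feasible.

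For completeness we restate the reduction of the Newton step found in [5]. Fix $x\in\operatorname{int}(P)$ and put
$$
\Gamma=\beta Q_0+\sum_{i=1}^m\frac{Q_i}{|q_i(x)|},\qquad g_0=\nabla f_\beta(x),\qquad g_i=\frac{\nabla q_i(x)}{q_i(x)},\quad i=1,\dots,m.
$$
For $j=0,\dots,m$ let $w_j$ minimize $\frac12\langle h,\Gamma h\rangle-\langle g_j,h\rangle$ over $h\in X$, so that $\langle\Gamma w_j,h\rangle=\langle g_j,h\rangle$ on $X$. These are LQ problems without inequality constraints. They have the same quadratic part, and hence the same Riccati equation. By (4) and (6), with $d_i=\langle g_i,p_\beta(x)\rangle$,

$$
p_\beta(x)=-w_0-\sum_{j=1}^md_jw_j,\qquad d_i+\sum_{j=1}^m\langle\Gamma w_i,w_j\rangle d_j=-\langle g_i,w_0\rangle,\quad i=1,\dots,m. \tag{21}
$$

The matrix of this $m\times m$ system is the identity plus a Gram matrix, so (21) determines the Newton direction.

## 5. Concluding Remarks

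We have obtained the long-step and short-step estimates of [5] for the same algorithms, assuming only (5) and an approximately centered starting point. The constants are smaller, and the order of complexity is unchanged. Propositions 3.1 and 3.2 each compare two points and are proved on the line joining them. This explains why the dimension of $H$ plays no role in the long-step estimate: the Hilbert structure is needed only to define the Newton direction.
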